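# A short proof of the exact minimax constants for the marginal density of a discretely observed diffusion

Claude

*Autonomous unpublished manuscript*

Butucea and Neumann (2005) determined the exact asymptotic minimax constants for estimating the marginal density of a discretely observed diffusion, over Sobolev classes under $L_2$-loss and over Hölder classes under $L_\infty$-loss. We give a shorter and more elementary proof of their lower and upper bounds. Both lower bounds follow from one estimate of the second derivatives of the log-likelihood, which takes the place of local asymptotic normality, Poisson coupling and large deviation asymptotics. The upper bound in the uniform norm follows from one exponential moment, integrated over the real line. The lower bounds are obtained for every fixed underlying diffusion of the model, and the upper bounds under a weaker dependence condition.

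*Keywords:* copula; density estimation; diffusion processes; exact constants; minimax risk; second moment method; van Trees inequality

## 1. Introduction

This paper concerns the estimation of the stationary density of a scalar diffusion from $n$ equally spaced observations. Butucea and Neumann (2005) showed that this problem has the same minimax constants as estimation from an independent sample, even when the dependence structure is known. Their result has four parts: a lower and an upper bound for $L_2$-loss, and the same pair for $L_\infty$-loss. We prove all four by simpler means.

Most of the difficulty lies in the lower bounds. The likelihood is that of an independent sample multiplied by a copula factor, and this factor depends on a perturbation of the density only through its primitive. The primitive of a narrow or rapidly oscillating perturbation is small. Two differentiations then show that the dependence adds a negligible amount of Fisher information, and that separated perturbations have almost additive effects on the log-likelihood.

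For $L_2$-loss, the van Trees inequality completes the argument. For $L_\infty$-loss, one must show that the signs of many small bumps cannot all be recovered. We deduce this from the fact that erasing one randomly chosen bump hardly changes the law of the sample. That fact is a second moment calculation, and it needs no independence: a product of two likelihood ratios is almost another likelihood ratio, which has mean one.

For the upper bound in the uniform norm, Jensen's inequality controls all local averages of the stochastic error by a single integral. This removes the need for grids and for a separate treatment of the tails of the density.

Section 2 reviews earlier work and identifies what we borrow. Sections 3 and 4 state the lower and upper bounds, with the theorems numbered as in Butucea and Neumann (2005). All proofs are in Section 5.

## 2. Review of earlier results

The exact $L_2$ constant was found by Pinsker (1980) for Gaussian white noise and by Efromovich and Pinsker (1983) for densities. For independent data, Schipper (1996) and Dalelane (2005) obtain the lower bound from the van Trees inequality. They use trigonometric perturbations of a flat density and bounded, nearly normal priors, and we follow that scheme. The exact $L_\infty$ constant is due to Korostelev (1993) and Donoho (1994), and for independent density data to Korostelev and Nussbaum (1999).

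For the diffusion model, the only proof we know is that of Butucea and Neumann (2005). Its lower bounds start from heat kernel derivative estimates and a likelihood expansion controlled by Rosenthal's inequality. The $L_2$ case continues with eigenvalue asymptotics, a central limit theorem for mixing arrays and convergence to Gaussian experiments. The $L_\infty$ case uses the Poisson embedding of Neumann (1998) and a Cramér-type large deviation theorem. None of these is needed here. We keep their model, estimators and hypercube of bumps. Our proof of the $L_2$ upper bound is only a light abridgement of theirs.

Several other ingredients are known. The bridge formula for transition densities appears in Dacunha-Castelle and Florens-Zmirou (1986). The copula form of the likelihood and its information identity are used by Chen, Wu and Yi (2009). Averages of truncated likelihood ratios are standard in minimax testing; see Ingster (1993) and Dümbgen and Spokoiny (2001). Lemma 5.2 is the optimal recovery identity of Donoho (1994), for which we include a short proof. In Section 5.4, blocks are made independent as in Yu (1994), the deletion of blocks resembles the shifting device of Hochbaum and Maass (1985), and the use of local averages is in the spirit of Garsia, Rodemich and Rumsey (1970).

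Apart from textbook facts, we quote three results, each stated where it is first needed. One is the van Trees inequality. The other two, also quoted in the original proof, are the exponential mixing of the underlying diffusion and the existence of the compactly supported function that defines the optimal $L_\infty$ kernel.

## 3. Lower bounds for the minimax risks

For an integer $\beta\ge1$, let $\mathcal F_2(\beta,L)$ be the set of densities $f\in L_2(\mathbb R)$ with $\|f^{(\beta)}\|_2^2\le L$. For real $\beta>0$, write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, and put

$$[g]=\sup_{x\ne y}\frac{|g^{(m)}(x)-g^{(m)}(y)|}{|x-y|^\alpha}.$$

Let $\mathcal F_\infty(\beta,L,B)$ be the set of densities with $[f]\le L$ and $f\le B$. Its members are bounded by

$$\bar B=B\wedge B_*,\qquad B_*=\sup\{f(0): f\text{ is a density with }[f]\le L\}.$$

On $[x,x+1]$, a density with $[f]\le L$ is within $L$ of its Taylor polynomial of degree $m$ at $x$. This polynomial has $L_1$-norm at most $1+L$ there, so its coefficients are bounded. Hence $B_*<\infty$, and these densities are uniformly Hölder continuous of order $\beta\wedge1$.

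Fix $\sigma>0$ and a drift $\mu\in C^3(\mathbb R)$ that equals $\mu_0>0$ near $-\infty$ and $-\mu_0$ near $+\infty$. Let $Y$ be the stationary solution of

$$\mathrm dY_t=\mu(Y_t)\,\mathrm dt+\sigma\,\mathrm dW_t .$$

Its marginal density $f_0(y)\propto\exp(2\sigma^{-2}\int_0^y\mu)$ has exponential tails. Writing distribution functions with capital letters, the observations under a density $f$ are

$$X_i=F^{-1}(F_0(Y_i)),\qquad i=1,\dots,n. \tag{3.1}$$

Estimators may depend on $\mu$ and $\sigma$. This covers every experiment constructed by Butucea and Neumann (2005). They adapt $Y$ to the class and to the desired accuracy, whereas here it is arbitrary and fixed. Replacing $Y$ by $Y/\sigma$ leaves (3.1) unchanged, so we take $\sigma=1$.

Let $\beta_{\rm mix}(k)$ be the coefficient of absolute regularity, that is, the maximum over $j$ of the total variation distance between the law of $((X_i)_{i\le j},(X_i)_{i\ge j+k})$ and the product of its two marginals. A stationary diffusion with unit diffusion coefficient and bounded drift satisfying $\limsup_{|y|\to\infty}\mu(y)\operatorname{sgn}y<0$ is absolutely regular at an exponential rate (Veretennikov 1987). Since $X_i$ is a function of $Y_i$, there are $C,c>0$ independent of $f$ and $n$ with

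$$\beta_{\rm mix}(k)\le Ce^{-ck}. \tag{3.2}$$

### 3.1. Second derivatives of the log-likelihood

**Lemma 3.1.** *The unit-time transition density $q(y,z)$ of $Y$ is bounded, and $\ell(y,z)=\log\{q(y,z)/f_0(z)\}$ has bounded continuous second derivatives.*

Fix a density $f_*$, a compact interval $I$ with $F_*(I)\subset(0,1)$, and $b>0$. Let $g_1,\dots,g_M$ be bounded functions that vanish outside $I$ and have integral zero. Put

$$G_j(x)=\int_{-\infty}^x g_j,\qquad f_\theta=f_*+\sum_j\theta_jg_j .$$

Let $\Theta$ be a product of compact intervals such that $f_\theta\ge b$ on $I$ for all $\theta\in\Theta$. Write $p_\theta$ for the density of the sample under $f_\theta$, and set $\Lambda_\theta=\log p_\theta(X_1,\dots,X_n)$ and $\partial_j=\partial/\partial\theta_j$.

**Proposition 3.1.** *There are a constant $C$, depending only on $\mu$ and $F_*(I)$, and a statistic $D\ge0$ with $\sup_\theta\mathrm E_\theta D\le C$, such that the following hold on $\Theta$ with*

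$$Q_j=b^{-2}\sum_{i=1}^n g_j(X_i)^2+n\|G_j\|_\infty^2D .$$

(a) $\partial_j^2\Lambda_\theta\ge-Q_j$.

(b) $\mathrm E_\theta(\partial_j\Lambda_\theta)^2\le \mathrm E_\theta Q_j$ *whenever $\theta_j$ is interior to its interval.*

(c) $|\partial_j\partial_k\Lambda_\theta|\le Cn\|G_j\|_\infty\|G_k\|_\infty$ *whenever $g_j$ and $g_k$ are supported in disjoint intervals.*

### 3.2. The two lower bounds

Let $\gamma(\beta)=(2\beta+1)^{1/(2\beta+1)}\{\beta/(\pi(\beta+1))\}^{2\beta/(2\beta+1)}$ denote Pinsker's constant.

**Theorem 3.1.** *In the experiment (3.1),*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\sup_{f\in\mathcal F_2(\beta,L)}n^{2\beta/(2\beta+1)}\,\mathrm E_f\|\tilde f-f\|_2^2\ \ge\ \gamma(\beta)L^{1/(2\beta+1)}.$$

For every $\beta>0$, the maximum

$$A=\max\{g(0):\|g\|_2\le1,\ [g]\le1\}$$

is attained by a unique function $\phi$, which has compact support (Donoho 1994; Leonov 1997). Put

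$$r_n=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+1)},\qquad \kappa=A\Big(\frac{2\bar BL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)}.$$

**Theorem 3.2.** *In the experiment (3.1), for every continuous non-decreasing function $w$ on $[0,\infty)$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\sup_{f\in\mathcal F_\infty(\beta,L,B)}\mathrm E_f\,w\big(r_n^{-1}\|\tilde f-f\|_\infty\big)\ \ge\ w(\kappa).$$

## 4. Upper bounds for the minimax risks

The upper bounds hold for any observations with common marginal density $f$ that satisfy the following condition.

**Assumption 4.1.** *There are $a,c,C>0$, independent of $n$ and of $f$ in the class considered, such that (3.2) holds and, for all $i\ne j$ and all intervals $J$ of length $r\le1$,*

$$P_f(|X_i-X_j|\le r)\le Cr^{a},\qquad P_f(X_i\in J,\ X_j\in J)\le Cr^{1+a}. \tag{4.1}$$

Butucea and Neumann (2005) assume (3.2) and a uniform bound on the conditional densities of $X_j$ given $X_i$. Such a bound gives (4.1) at once, with $a=1$.

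Let $K_2$ be the function with Fourier transform $(1-|\omega|^\beta)_+$, let $K_\infty=\phi/\int\phi$, and put

$$h_2=\Big(\frac{\beta}{\pi L(\beta+1)(2\beta+1)n}\Big)^{1/(2\beta+1)},\qquad h_\infty=\Big(\frac{2\bar B\log n}{(2\beta+1)L^2n}\Big)^{1/(2\beta+1)}.$$

The estimators are

$$\hat f_p(x)=\frac1{nh_p}\sum_{i=1}^nK_p\Big(\frac{X_i-x}{h_p}\Big),\qquad p\in\{2,\infty\}.$$

In terms of the bandwidths, the two constants are given by

$$\gamma(\beta)L^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}=(2\beta+1)Lh_2^{2\beta}=\frac1{\pi nh_2}\int_0^1(1-\omega^\beta)\,\mathrm d\omega,\qquad \kappa r_n=ALh_\infty^\beta. \tag{4.2}$$

**Theorem 4.1.** *Under Assumption 4.1,*

$$\limsup_{n\to\infty}\sup_{f\in\mathcal F_2(\beta,L)}n^{2\beta/(2\beta+1)}\,\mathrm E_f\|\hat f_2-f\|_2^2\ \le\ \gamma(\beta)L^{1/(2\beta+1)}.$$

**Theorem 4.2.** *Let $w$ be continuous and non-decreasing on $[0,\infty)$, with $w(x)\le C(1+x^\nu)$ for some $C,\nu>0$. Under Assumption 4.1,*

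$$\limsup_{n\to\infty}\sup_{f\in\mathcal F_\infty(\beta,L,B)}\mathrm E_f\,w\big(r_n^{-1}\|\hat f_\infty-f\|_\infty\big)\ \le\ w(\kappa).$$

We use (4.1) because conditional densities in the experiment (3.1) need not be bounded; see the remark at the end of Section 5.3. The next proposition is not needed for the four theorems, but it places them in one experiment.

**Proposition 4.1.** *The experiment (3.1) satisfies Assumption 4.1 on both classes.*

Thus $\hat f_2$ and $\hat f_\infty$ are asymptotically minimax in (3.1), constants included.

## 5. Proofs

Constants $c,C>0$ may change from line to line. Asymptotic statements refer to $n\to\infty$, with auxiliary constants fixed, and are uniform in $f$, $\theta$ and all indices.

### 5.1. Proofs of the results on the likelihood

**Proof of Lemma 3.1.** Let $V=(\mu^2+\mu')/2$, and let $W^\circ$ be a standard Brownian bridge. Apply Girsanov's theorem, and remove the stochastic integral by Itô's formula for a primitive of $\mu$. This gives

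$$q(y,z)=\frac1{\sqrt{2\pi}}\exp\Big\{-\frac{(z-y)^2}2+\int_y^z\mu\Big\}\ \mathrm E\exp\Big\{-\int_0^1V\big((1-t)y+tz+W_t^\circ\big)\,\mathrm dt\Big\}. \tag{5.1}$$

The functions $V,V',V''$ are bounded and continuous. So the expectation is bounded away from zero and infinity, and has bounded continuous derivatives up to order two. Both claims follow because $\mu$, $\mu'$ and $(\log f_0)''=2\mu'$ are bounded. □

**Proof of Proposition 3.1.** The densities $p_\theta$ are positive on a common set. By a change of variables,

$$\Lambda_\theta=\sum_{i=1}^n\log f_\theta(X_i)+\sum_{i=2}^n\ell(y_{i-1},y_i),\qquad y_i=F_0^{-1}\Big(F_*(X_i)+\sum_j\theta_jG_j(X_i)\Big). \tag{5.2}$$

Put $y_i^*=F_0^{-1}(F_*(X_i))$. If $X_i\notin I$, then $y_i=y_i^*$ for all $\theta$. If $X_i\in I$, the argument of $F_0^{-1}$ stays in the compact set $F_\theta(I)=F_*(I)$, on which $F_0^{-1}$ and its first two derivatives are bounded. In both cases,

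$$|y_i-y_i^*|\le C,\qquad |\partial_jy_i|\le C\|G_j\|_\infty,\qquad |\partial_j\partial_ky_i|\le C\|G_jG_k\|_\infty .$$

By Lemma 3.1, $\ell$ has bounded Hessian, and hence $|\nabla\ell(y,z)|\le C(1+|y|+|z|)$. The chain rule gives

$$\Big|\partial_j\partial_k\Lambda_\theta+\sum_i\frac{g_jg_k}{f_\theta^2}(X_i)\Big|\le Cn\|G_j\|_\infty\|G_k\|_\infty+C\|G_jG_k\|_\infty\sum_i(1+|y_i^*|).$$

In the situation of (c) we have $g_jg_k=G_jG_k=0$, which proves (c). Taking $k=j$ proves (a) with $D=2Cn^{-1}\sum_i(1+|y_i^*|)$. Under $P_\theta$ we have $y_i=Y_i$, so $\mathrm E_\theta D$ is bounded.

For (b), put $Z=\partial_j\Lambda_\theta$. By (a), changing $\theta_j$ by $\pm t$ multiplies the likelihood by at least $\exp(\pm tZ-t^2Q_j/2)$. Likelihood ratios have mean one, so averaging over the two signs gives

$$1\ge \mathrm E_\theta\big[(1+t^2Z^2/2)\,e^{-t^2Q_j/2}\big].$$

Therefore $\mathrm E_\theta[Z^2e^{-t^2Q_j/2}]\le2t^{-2}\,\mathrm E_\theta[1-e^{-t^2Q_j/2}]\le\mathrm E_\theta Q_j$. Let $t\downarrow0$. □

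### 5.2. Proofs of the lower bounds

We use the following form of the van Trees inequality (Gill and Levit 1995). Let a real parameter $t$ have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information at most $\mathcal J$. Suppose the likelihood is absolutely continuous in $t$, with Fisher information at most $\mathcal I$ in the interior of the interval. Then every estimator of $t$ has Bayes quadratic risk at least $1/(\mathcal I+\mathcal J)$.

**Proof of Theorem 3.1.** Multiplying the observations by $T>0$ preserves the form (3.1), replaces $L$ by $LT^{-2\beta-1}$, and divides the loss by $T$. The minimax risk is therefore exactly proportional to $L^{1/(2\beta+1)}$, and we are free to choose $L$.

Fix $\varepsilon\in(0,1)$. Let $f_*$ be a smooth compactly supported density equal to $1-\varepsilon/2$ on $I=[0,1]$. Define $\rho\in(0,1)$ by

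$$\rho^2\int_0^1(\omega^\beta-\omega^{2\beta})\,\mathrm d\omega=\int_\varepsilon^1(\omega^\beta-\omega^{2\beta})\,\mathrm d\omega,$$

and take $L$ so large that $\|f_*^{(\beta)}\|_2<(1-\rho)\sqrt L$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi>1-\varepsilon$.

Put $h=h_2$. For the $O(1/h)$ integers $k$ with $\omega_k=\pi kh\in[\varepsilon,1)$, define

$$e_k(x)=\sqrt2\cos(\pi kx)1_{[0,1]}(x),\qquad G_k(x)=\chi(x)\frac{\sqrt2\sin(\pi kx)}{\pi k},\qquad g_k=G_k'=\chi e_k+O(h).$$

As prior, take $\theta_k=s_k\xi_k$ with $s_k^2=(\omega_k^{-\beta}-1)/n$. Here the $\xi_k$ are independent, with a common compactly supported $C^1$ density of second moment $1$ and Fisher information at most $1+\varepsilon$. (Multiply the normal density by $\cos^2(x/T)1_{\{|x|\le\pi T/2\}}$ with $T$ large, normalize and rescale.)

On the support $\Theta$ of the prior, $\|f_\theta-f_*\|_\infty=O(n^{-1/2}h^{-1})\to0$, since $\beta\ge1$. So for large $n$, each $f_\theta$ is a density with $1-\varepsilon\le f_\theta\le1$ on $I$.

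*The Bayes risk.* By Proposition 3.1(b) with $b=1-\varepsilon$, the Fisher information for $\theta_k$ is at most $n\{(1-\varepsilon)^{-2}+o(1)\}$. The coefficient $\langle f_\theta,e_k\rangle$ is affine in $\theta_k$, with slope $\langle g_k,e_k\rangle\to\int\chi$. Apply Bessel's inequality, and then the van Trees inequality in each coordinate with the others fixed. For large $n$, every estimator has Bayes risk at least

$$\sum_k\frac{(1-\varepsilon)^5}{n+s_k^{-2}}=\frac{(1-\varepsilon)^5}n\sum_k(1-\omega_k^\beta)\sim\frac{(1-\varepsilon)^5}{\pi nh}\int_\varepsilon^1(1-\omega^\beta)\,\mathrm d\omega. \tag{5.3}$$

*The Sobolev constraint.* We have $f_\theta-f_*=(\chi u)'$, where $u$ is a sine polynomial with $\int_0^1(u^{(i)})^2=\sum_k(\pi k)^{2i-2}\theta_k^2$. Since $\pi k\ge\varepsilon/h$, Leibniz's rule gives

$$\|(f_\theta-f_*)^{(l)}\|_2^2\le(1+O(h))\sum_k(\pi k)^{2l}\theta_k^2,\qquad l\in\{0,\beta\}. \tag{5.4}$$

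For $l=\beta$, the sum has prior mean $n^{-1}h^{-2\beta}\sum_k(\omega_k^\beta-\omega_k^{2\beta})\to\rho^2L$. It consists of $O(1/h)$ independent terms of size $O(h)$, so its variance tends to zero. Hence $f_\theta\in\mathcal F_2(\beta,L)$ with prior probability tending to one.

For $l=0$, (5.4) puts all the $f_\theta$ in an $L_2$-ball of squared radius $O(1/(nh))$. Projecting an estimator onto this ball does not increase its loss at any $f_\theta$, and makes that loss $O(1/(nh))$. Parameters outside the class then contribute $o(1/(nh))$ to the Bayes risk. So (5.3) also bounds the minimax risk from below, up to $o(1/(nh))$.

The ratio of the minimax risk to the first quantity in (4.2) does not depend on $L$. We have shown that its lower limit is at least $(1-\varepsilon)^5\int_\varepsilon^1(1-\omega^\beta)\,\mathrm d\omega\big/\int_0^1(1-\omega^\beta)\,\mathrm d\omega$. Let $\varepsilon\to0$. □

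For Theorem 3.2 we need a density of nearly maximal height that leaves room for bumps.

**Lemma 5.1.** *For $0<b<\bar B$ there is a density $f_*$ with $[f_*]<L$ and $\|f_*\|_\infty<B$, and a compact interval $I$ of positive length on which $f_*>b$ and $f_*^{(m)}$ is constant.*

**Proof.** Take a density with $[f]\le L$ and supremum greater than $b$. Translating it and multiplying by a suitable constant less than one, we obtain $u\ge0$ such that, for some $d>0$,

$$[u]<L,\qquad \|u\|_\infty<B,\qquad \textstyle\int u<1,\qquad u>b\text{ on }[0,2d]. \tag{5.5}$$

For $0<\eta<d$, let $v$ be the $C^m$ function that equals $u$ on $(-\infty,0]$ and has $v^{(m)}(x)=u^{(m)}((x-\eta)_+)$ for $x\ge0$. Then $[v]\le[u]$, and $v^{(m)}$ is constant on $[0,\eta]$. On $[\eta,\infty)$ we have $v=u(\cdot-\eta)+P$, where $P$ is a polynomial of degree less than $m$ (zero if $m=0$). As $\eta\to0$, $v\to u$ locally uniformly, so the coefficients of $P$ tend to zero.

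Fix a smooth $\chi$ equal to $0$ on $(-\infty,d]$ and to $1$ on $[2d,\infty)$, and put $\tilde u=v-\chi P$. This function equals $u$ on $(-\infty,0]$, equals $u(\cdot-\eta)$ on $[2d,\infty)$, and tends to $u$ uniformly in between. Also $[\chi P]\to0$. For small $\eta$, therefore, $\tilde u$ is non-negative and satisfies (5.5). With $\lambda=\int\tilde u<1$, take $f_*(x)=\tilde u(\lambda x)$ and $I=[0,\eta/\lambda]$. □

**Proof of Theorem 3.2.** Fix $A'\in(0,A)$ and put $h=h_\infty$. By (4.2) and the properties of $w$, it suffices to show that

$$\inf_{\tilde f}\sup_{f\in\mathcal F_\infty(\beta,L,B)}P_f\big(\|\tilde f-f\|_\infty\ge A'Lh^\beta\big)\to1. \tag{5.6}$$

*The bumps.* There is a compactly supported $\psi$ with

$$\textstyle\int\psi=0,\qquad[\psi]\le1,\qquad\|\psi\|_2<1,\qquad\psi(0)>A'.$$

Indeed, subtract $(\int\phi)T^{-1}\zeta(\cdot/T)$ from $\phi$, where $\zeta$ is a smooth compactly supported density and $T$ is large, and multiply by a constant slightly less than one. Choose $b<\bar B$ so that $\tau=(\bar B\|\psi\|_2/b)^2<1$, and take $f_*$ and $I$ from Lemma 5.1.

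Fill the middle third of $I$ with points $x_1,\dots,x_M$ at spacing $h\log n$, so that $\log M\sim(\log n)/(2\beta+1)$. Put

$$g_j(x)=Lh^\beta\psi\big((x-x_j)/h\big),\qquad\Theta=[-1,1]^M.$$

For large $n$, each $f_\theta$ is a density bounded by $B$, with $f_\theta\ge b$ on $I$. To see that $[f_\theta]\le L$, consider the increment of $f_\theta^{(m)}$ between $x$ and $y$. If $|x-y|\ge\frac12h\log n$, the bumps contribute $O(h^\alpha)=o(|x-y|^\alpha)$, which is absorbed by $L-[f_*]$. Otherwise at most one bump contributes. If one does, then $x,y\in I$ and $f_*$ contributes nothing. Thus $f_\theta\in\mathcal F_\infty(\beta,L,B)$, and in particular $f_\theta\le\bar B$. We also record that

$$n\|G_j\|_\infty^2=O(nh^{2\beta+2})=O(h\log n)\to0. \tag{5.7}$$

*One likelihood ratio.* For a set $S$ of indices, let $\theta^S$ be $\theta$ with the coordinates in $S$ replaced by zero. Write $\theta^j$ for $\theta^{\{j\}}$, and put $R_j=p_{\theta^j}/p_\theta$. Taylor's formula and Proposition 3.1(a) give

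$$\log R_j\le|\partial_j\Lambda_{\theta^j}|+Q_j/2. \tag{5.8}$$

We examine the right-hand side under $P_{\theta^j}$. By (5.7), the term of $Q_j$ containing $D$ has mean $o(1)$. Hence

$$\mathrm E_{\theta^j}Q_j\le b^{-2}\bar B\,nL^2h^{2\beta+1}\|\psi\|_2^2+o(1)=(2\tau+o(1))\log M.$$

By Proposition 3.1(b), the first term in (5.8) is then $O_P(\sqrt{\log M})$. Moreover, $g_j^2$ is $O(h^{2\beta})$ and its support has probability $O(h)$. So (3.2) gives

$$\operatorname{var}\sum_ig_j(X_i)^2\le Cnh^{4\beta}\sum_{k\ge0}\min(h,e^{-ck})=O(h^{2\beta}\log^2n)\to0 .$$

It follows that $\log R_j\le(\tau+o_P(1))\log M$. For fixed $\tau'\in(\tau,1)$, the truncated ratios $\bar R_j=R_j1\{R_j\le M^{\tau'}\}$ therefore satisfy

$$\mathrm E_\theta\bar R_j=P_{\theta^j}(R_j\le M^{\tau'})\to1,\qquad \mathrm E_\theta\bar R_j^2\le M^{\tau'}. \tag{5.9}$$

*Two likelihood ratios.* For $j\ne k$, integrate Proposition 3.1(c) over the rectangle with corners $\theta,\theta^j,\theta^k,\theta^{\{j,k\}}$. By (5.7),

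$$R_jR_k\le e^{o(1)}\,p_{\theta^{\{j,k\}}}/p_\theta,$$

where the $o(1)$ is non-random. Hence $\mathrm E_\theta\bar R_j\bar R_k\le1+o(1)$. Together with (5.9), this shows that $\bar R=M^{-1}\sum_j\bar R_j$ has mean tending to one and second moment at most $M^{\tau'-1}+1+o(1)$. So $\delta_n=\sup_{\theta\in\Theta}\mathrm E_\theta|\bar R-1|\to0$. For every event $E$ and every $\theta\in\Theta$,

$$P_\theta(E)\le\mathrm E_\theta[\bar R\,1_E]+\delta_n\le\frac1M\sum_{j=1}^MP_{\theta^j}(E)+\delta_n. \tag{5.10}$$

*Erasing $k$ bumps.* For any estimator, the events

$$E_\theta=\{\|\tilde f-f_\theta\|_\infty<A'Lh^\beta\},\qquad\theta\in\{-1,1\}^M,$$

are disjoint, because distinct $f_\theta$ are at distance at least $2\psi(0)Lh^\beta$. Grouping the sign vectors by their coordinates outside a set $S$ gives $\sum_\theta P_{\theta^S}(E_\theta)\le2^{M-|S|}$.

Fix $k$, and let $S$ be the set of values of $k$ independent uniform draws from $\{1,\dots,M\}$. Applying (5.10) $k$ times, we obtain

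$$2^{-M}\sum_\theta P_\theta(E_\theta)\le\mathrm E\,2^{-|S|}+k\delta_n\le2^{-k}+k^2/M+k\delta_n .$$

Letting $n\to\infty$ and then $k\to\infty$ proves (5.6). □

### 5.3. Proofs of the upper bounds

**Proof of Theorem 4.1.** Write $h=h_2$ and $K=K_2$. The Fourier transform of $K$ differs from $1$ by at most $|\omega|^\beta$. By Plancherel's theorem, the integrated squared bias is at most $Lh^{2\beta}$.

Let $H=K*K$. Then $|H|\le H(0)=\|K\|_2^2$, and $H$ vanishes at infinity. Since $K$ is even, the integrated variance equals $(n^2h)^{-1}\sum_{i,j}c_{ij}$, where

$$c_{ij}=\mathrm E\,H\big((X_i-X_j)/h\big)-\mathrm E\,H\big((X_i-X')/h\big)$$

and $X'$ is an independent variable with density $f$. The subtracted term equals $h\|\mathrm E\hat f_2\|_2^2\ge0$, so $c_{ii}\le\|K\|_2^2$. For $i\ne j$, (3.2) gives $c_{ij}\le Ce^{-c|i-j|}$, while (4.1) gives

$$c_{ij}\le\eta_n:=Ch^{a/2}+\sup_{|u|>h^{-1/2}}|H(u)|\to0 .$$

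Thus $\sum_{i\ne j}c_{ij}\le2n\sum_{k\ge1}\min(\eta_n,Ce^{-ck})=o(n)$. Finally, $\|K\|_2^2=2\beta^2/\{\pi(\beta+1)(2\beta+1)\}$, so the integrated variance is at most $(2\beta+o(1))Lh^{2\beta}$. Add the squared bias and use (4.2). □

**Lemma 5.2.** *Let $\varrho=2\beta/(2\beta+1)$. Then $\|K_\infty\|_2=\varrho A$, and every $g\in L_2$ with $[g]\le1$ satisfies $|g(0)-\int K_\infty g|\le(1-\varrho)A$.*

**Proof.** The dilation $g\mapsto T^\beta g(\cdot/T)$ preserves $[g]$. Choosing $T$ to make the $L_2$-norm equal to one shows that $g(0)\le A\|g\|_2^\varrho$ whenever $[g]\le1$. In particular, $\|\phi\|_2=1$. Apply this inequality to $\phi+t(g-\phi)$ and differentiate at $t=0+$, where it is an equality. The result is

$$g(0)-\varrho A\int\phi g\le(1-\varrho)A. \tag{5.11}$$

Now take $g=\pm T^\beta\zeta(\cdot/T)$, where $\zeta$ is smooth and compactly supported, has $[\zeta]\le1$, and is a positive constant near zero. Letting $T\to\infty$ forces $\varrho A\int\phi=1$. So $K_\infty=\varrho A\phi$, and (5.11) for $\pm g$ completes the proof. □

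**Proof of Theorem 4.2.** Write $h=h_\infty$ and $K=K_\infty$, and define

$$S_g(x)=\sum_{i=1}^n\Big\{g\Big(\frac{X_i-x}h\Big)-\mathrm E\,g\Big(\frac{X_i-x}h\Big)\Big\},\qquad a_n=\sqrt{2\bar Bnh\log(1/h)},\qquad T_n=\frac{\|S_K\|_\infty}{\|K\|_2\,a_n}. \tag{5.12}$$

Lemma 5.2, applied to $u\mapsto f(x+hu)/(Lh^\beta)$, bounds the bias by $(1-\varrho)ALh^\beta$. For large $n$ we have $\log(1/h)\le(\log n)/(2\beta+1)$, and so $a_n/(nh)\le Lh^\beta$. Therefore

$$\|\hat f_\infty-f\|_\infty\le(1-\varrho+\varrho T_n)ALh^\beta\le\kappa r_n\max(1,T_n).$$

We may assume $w\ge0$. Since $T_n=O(n)$ deterministically, for $1<t<t'$ the risk is at most

$$w(\kappa t)+w(\kappa t')P_f(T_n>t)+O(n^\nu)P_f(T_n>t').$$

By Lemma 5.3 below, the second term tends to zero, and so does the third if $t'$ is large enough. Let $t\downarrow1$. □

**Proof of Proposition 4.1.** We have (3.2) already. Both classes are uniformly Hölder continuous of some order $\alpha'>0$; for $\mathcal F_2$ this follows from $\|f'\|_2^2\le1+L$, a consequence of Plancherel's theorem. Thus $f\ge f(x)/2$ within distance $cf(x)^{1/\alpha'}$ of $x$, and

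$$U(x):=\min\{F(x),1-F(x)\}\ge cf(x)^{1+1/\alpha'}.$$

In particular, $f$ is uniformly bounded. The set $N=\{U\le\sqrt r\}$ has probability at most $2\sqrt r$, and on it $f\le Cr^a$ with $a=\alpha'/(2\alpha'+2)$.

By Lemma 3.1 and the Chapman–Kolmogorov equation, the transition densities of $Y$ at all positive integer lags share a bound. Also $f_0\ge c\min(F_0,1-F_0)$, because $f_0$ has exponential tails. So for $i<j$, the conditional density of $X_j$ given $X_i$ is at most $Cf/U$, which is at most $Cr^{-1/2}$ outside $N$. Splitting according to whether $X_j\in N$ gives

$$P(|X_i-X_j|\le r)\le C\sqrt r,\qquad P(X_i\in J,\ X_j\in J)\le Cr^{1+a}+Cr^{3/2}.$$

This proves (4.1). □

*Remark.* By (5.1), the one-step conditional density in (3.1) is at least $cf(x)/F(x)=c(\log F)'(x)$ at the point $(x,x)$. It is therefore unbounded whenever $f$ has compact support.

### 5.4. An exponential inequality

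**Lemma 5.3.** *Under Assumption 4.1, with the notation (5.12), for fixed $0<s<t$,*

$$\sup_{f\in\mathcal F_\infty(\beta,L,B)}P_f(T_n>t)\le h^{s^2-1-o(1)}.$$

**Proof.** *Independent runs.* Choose an integer $N$ with $t_1=t(N-1)/N>s$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $l=\lceil\log^2n\rceil$, the last possibly shorter. There are $N$ ways to delete every $N$th block, and the $N$ resulting thinned sums add up to $(N-1)S_K$. So if $T_n>t$, one of them has supremum norm greater than $t_1\|K\|_2a_n$.

A thinned sum involves runs of at most $Nl$ indices, separated by gaps of length $l$. By induction on the number of runs, their joint law is within total variation distance $n\beta_{\rm mix}(l)$ of the product of their laws. This error is smaller than any power of $h$. It therefore suffices to treat one thinned sum with independent runs, and from now on $S_g$ denotes such a sum.

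*Local averages.* Fix a non-zero continuous $g$ with compact support, and let $v(x)=\operatorname{var}S_g(x)$. Bound the variance of each run by its uncentred second moment. The diagonal terms contribute at most $nh\bar B\|g\|_2^2$ in total, and by (4.1) the others contribute $O(nlh^{1+a})$. This gives the first bound below, and the Cauchy–Schwarz inequality within runs gives the second:

$$\sup_xv(x)\le(1+o(1))\,nh\bar B\|g\|_2^2,\qquad\int v\le Nl\,nh\|g\|_2^2 .$$

Put $\lambda=2s\log(1/h)/(\|g\|_2a_n)$. Each centred run sum $Z$ satisfies $|\lambda Z|=O(\lambda l)\to0$, so Taylor's formula gives $\mathrm Ee^{\pm\lambda Z}\le\exp\{(1+o(1))\lambda^2\mathrm EZ^2/2\}$. Multiply over the runs, use $e^z-1\le ze^z$, and integrate in $x$:

$$\mathrm E\int(\cosh\lambda S_g-1)\le\lambda^2\Big(\int v\Big)\exp\Big\{(1+o(1))\frac{\lambda^2}2\sup v\Big\}\le h^{-s^2-o(1)}.$$

Let $\mathcal A_dS(x)=d^{-1}\int_x^{x+d}S$. By Jensen's inequality,

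$$\cosh\big(\lambda\|\mathcal A_dS_g\|_\infty\big)-1\le d^{-1}\int(\cosh\lambda S_g-1).$$

Since $\lambda s\|g\|_2a_n=2s^2\log(1/h)$, Markov's inequality yields

$$P\big(\|\mathcal A_dS_g\|_\infty>s\|g\|_2a_n\big)\le d^{-1}h^{s^2-o(1)}. \tag{5.13}$$

This holds for every fixed $s>0$, uniformly in $d>0$.

*Removing the average.* For $\delta>0$, put $g=K-\delta^{-1}\int_0^\delta K(\cdot-y)\,\mathrm dy$. Then

$$S_K=\mathcal A_{\delta h}S_K+S_g,$$

and $\|g\|_2\to0$ as $\delta\to0$. Like $K$, the function $g$ is Hölder continuous of order $\beta\wedge1$. Hence $\|S_g-\mathcal A_dS_g\|_\infty\le Cn(d/h)^{\beta\wedge1}$, which tends to zero for $d=h^k$ with a sufficiently large constant $k=k(\beta)$.

Let $s_1=\sqrt{s^2+k}$, and fix $\delta$ so small that $s\|K\|_2+s_1\|g\|_2<t_1\|K\|_2$. Apply (5.13) once with $(K,s,\delta h)$ and once with $(g,s_1,h^k)$. Outside an event of probability at most $h^{s^2-1-o(1)}$,

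$$\|S_K\|_\infty\le\big(s\|K\|_2+s_1\|g\|_2\big)a_n+o(1)\le t_1\|K\|_2a_n$$

for large $n$, as required. □

## References

Butucea, C. and Neumann, M.H. (2005) Exact asymptotics for estimating the marginal density of discretely observed diffusion processes. *Bernoulli*, **11**, 411–444.

Chen, X., Wu, W.B. and Yi, Y. (2009) Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.*, **37**, 4214–4253.

Dacunha-Castelle, D. and Florens-Zmirou, D. (1986) Estimation of the coefficients of a diffusion from discrete observations. *Stochastics*, **19**, 263–284.

Dalelane, C. (2005) Exact minimax risk for density estimators in non-integer Sobolev classes. Preprint, arXiv:math/0504383.

Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

Dümbgen, L. and Spokoiny, V.G. (2001) Multiscale testing of qualitative hypotheses. *Ann. Statist.*, **29**, 124–152.

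Efromovich, S.Yu. and Pinsker, M.S. (1983) Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission*, **18**, 175–189.

Garsia, A.M., Rodemich, E. and Rumsey, H., Jr. (1970) A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, **20**, 565–578.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Hochbaum, D.S. and Maass, W. (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *J. Assoc. Comput. Mach.*, **32**, 130–136.

Ingster, Yu.I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, **2**, 85–114, 171–189, 249–268.

Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, **38**, 737–743.

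Korostelev, A.P. and Nussbaum, M. (1999) The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, **5**, 1099–1118.

Leonov, S.L. (1997) On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.*, **6**, 476–490.

Neumann, M.H. (1998) Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.*, **26**, 2014–2048.

Pinsker, M.S. (1980) Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Schipper, M. (1996) Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.*, **5**, 253–274.

Veretennikov, A.Yu. (1987) Bounds for the mixing rate in the theory of stochastic equations. *Theory Probab. Appl.*, **32**, 273–281.

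Yu, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, **22**, 94–116.
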